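# On the Critical Gains and Tail Indices for Almost Sure Convergence of a Linear Adaptive Algorithm with Heavy-Tailed Regressors

Claude

*Autonomous unpublished manuscript*

The almost sure theory of the adaptive filtering algorithm

$$h_{k+1}=h_k+a_k(b_k-A_kh_k),\qquad a_k=a_1k^{-\chi} \tag{1}$$

has been built on strong laws and invariance principles for $\{A_k\}$. We locate the boundary of convergence when these are unavailable. We treat $A_k=x_kx_k^T$, where $x_k$ is the output of a nondegenerate, exponentially stable linear filter driven by i.i.d. innovations with a power tail of index $\beta\ne2$, and $0<\chi<\max(1,2/\beta)$. The observation noise is i.i.d., centered and independent of the regressors, with finite variance if $\beta<2$ and all moments if $\beta>2$.

For $\beta>2$, the algorithm converges almost surely above an explicit critical value of $\chi$ and is almost surely unbounded below it. For $\beta<2$, $A_k$ has no mean, and we give criteria in terms of a matrix Lévy flow. Apart from boundary cases, they are sharp when the flow is irreducible or scalar. For a transversal filter of any length with white input, the gain $1/k$ gives almost sure convergence if $3/2<\beta<2$, but only convergence in probability if $1<\beta<3/2$. No filter in our class improves on the value $3/2$.

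**KEY WORDS:** Stochastic approximation; adaptive filtering; heavy tails; invariance principles; products of random matrices.

## 1. INTRODUCTION

The procedure of Robbins and Monro [15] works by averaging: once the gain is small, the iterates respond only to the mean of the data. The theory of the linear algorithm

$$h_{k+1}=h_k+a_k(b_k-A_kh_k),\qquad a_k=a_1k^{-\chi},\qquad k=1,2,3,\ldots \tag{1.1}$$

follows this idea. For $\chi=1$, Walk and Zsidó [17] and Kouritzin [10] deduced convergence from convergence of the arithmetic means of the data. Kouritzin [9], whose stated concern was the lack of a satisfactory convergence theory for realistic data, showed that almost sure invariance principles for $\{A_k\}$ and $\{b_k\}$ pass to $\{h_k\}$; see also Berger [2]. Kouritzin and Sadeghi [11] reached heavy-tailed and dependent data by means of Marcinkiewicz strong laws.

Hypotheses of this kind force $a_k\|A_k\|\to0$. When $A_k=x_kx_k^T$ and $x_k$ has tail index $\beta$, this means $\chi>2/\beta$, which is the Marcinkiewicz threshold of [11]. In particular, they exclude regressors of infinite variance, a standard model of impulsive signals (Shao and Nikias [16]). Work on stochastic approximation with infinite-variance noise [12, 13, 18] retains a finite mean field. We ask where convergence really ends, and what decides it when there is no mean field.

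We answer this for regressors produced by linear filters, with independent observation noise, under Conditions (C1)–(C4) below. For the transversal filter with white input, the answer is as follows, whatever the length of the filter.

| Tail index | Gains considered | Converges in probability | Converges a.s. | Unbounded a.s. |
|---|---|---|---|---|
| $\beta>2$ | $0<\chi<1$ | always | $\chi>4/(3\beta)$ | $\chi<4/(3\beta)$ |
| $1<\beta<2$ | $0<\chi<2/\beta$ | always | $\chi>2/(2\beta-1)$ | $\chi<2/(2\beta-1)$ |

For $\beta<1$ and $\chi<2/\beta$, the iterates tend to infinity at a stretched exponential rate, under a condition on the density of the input. Thus the algorithm can converge although infinitely many of its steps are strongly expanding. For $1<\beta<3/2$, it converges almost surely for some *summable* gains, and for no $\chi\le1$.

For general filters we obtain the limit law and bounds on the almost sure rate. The bounds give the exact exponent when $\beta>2$, and when $\beta<2$ and the limiting flow is irreducible or scalar. For $\beta>2$, the Marcinkiewicz threshold turns out to be sharp precisely for filters with infinite impulse response. We do not treat $\beta=2$ or the critical values themselves, and for other reducible flows our two criteria may leave a gap.

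Several ideas come from elsewhere. The description of a heavy-tailed moving average by Poisson clusters is due to Davis and Resnick [4]. The role of the zero of a moment exponent in random affine recursions goes back to Kesten [8], and was applied to constant-gain algorithms in [6, 7]. Our limit process is a generalized Ornstein–Uhlenbeck process in the sense of [1].

Section 2 gives the notation, the conditions and an example. The main result opens Section 3, and its proof occupies Sections 3 and 4 together with one bound from Section 5. Section 5 studies the critical constants, and Section 6 computes them in examples.

## 2. NOTATION, CONDITIONS, AND EXAMPLE

We consider Eq. (1.1) with nonrandom $h_1\in\mathbb R^d$ and

$$A_k=x_kx_k^T,\qquad b_k=(x_k^Th_*+\varepsilon_k)x_k,\qquad x_k=\sum_{j\ge0}C_j\zeta_{k-j} \tag{2.1}$$

where the $C_j$ are $d\times d'$ matrices. The following notation is used throughout.

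- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. In matrix products, later factors stand on the left.
- $u\ll v$ means $|u|\le Cv$, and $u\asymp v$ means $u\ll v\ll u$. Positive constants $c,C$ may change from line to line.
- $\mathcal F_n=\sigma(\zeta_k,\varepsilon_k:k<n)$.
- $\alpha=\beta/2$, $\ \theta=1-\chi\beta/2$, $\ p_k=a_k^{\alpha\wedge1}$ and $\tau_n=\sum_{k<n}p_k$.
- $G_m(z)=\prod_{j=0}^m\big(I-C_jz(C_jz)^T\big)$ and $G(z)=\lim_mG_m(z)$.
- $2D_m$ is the degree of the polynomial $G_m$, and $D=\sup_mD_m$.

The matrix $G(z)$ is the effect of one impulse $z$ on the error. If $r$ of $C_0,\ldots,C_m$ are nonzero, then $\det G_m$ has degree $2r$, so $r/d\le D_m\le r$. Hence $D<\infty$ exactly when the filter is *finite*, meaning that only finitely many $C_j$ are nonzero. The sequence $D_m$ is nondecreasing (see the proof of Lemma 4).

**(C1).** The $\zeta_k$, $k\in\mathbb Z$, are i.i.d. For some $\beta>0$, $\beta\ne2$, we have $r^\beta Eg(\zeta_0/r)\to\int g\,d\nu$ as $r\to\infty$, for every bounded continuous $g$ vanishing near $0$. In polar coordinates $z=ru$, the limit is $\nu(dz)=\beta r^{-1-\beta}dr\,S(du)$, with $S$ finite and nonzero.

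**(C2).** (i) $\|C_j\|\ll\rho^j$ for some $0<\rho<1$. (ii) The vectors $C_jz$, with $j\ge0$ and $z\in\operatorname{supp}\nu$, span $\mathbb R^d$. (iii) For each $m$, the leading homogeneous part of $G_m$ is not $\nu$-a.e. zero.

**(C3).** The $\varepsilon_k$ are i.i.d. and independent of $\{\zeta_k\}$, with mean zero and variance $\sigma^2\in(0,\infty)$. If $\beta>2$, they have moments of all orders.

**(C4).** $a_1>0$ and $0<\chi<\max(1,2/\beta)$.

**Remark 1.** Given (C2)(ii), part (iii) is automatic if $d'=1$, if $C_j=0$ for all $j\ge1$, or if $S$ has full support.

**Example 1.** Independent regressors correspond to $C_0=I$ and $C_j=0$ for $j\ge1$; here $D=1$. The transversal filter with scalar white input has $x_k=(\zeta_k,\ldots,\zeta_{k-d+1})^T$. An impulse visits each coordinate once, so

$$G(z)=(1-z^2)I,\qquad D=1 \tag{2.2}$$

Finally, the stationary regressor of [9, Example 1], with white input and no measurement errors, is $x_k=(y_k,\zeta_k)^T$, where $y_{k+1}=h^{(1)}y_k+h^{(2)}\zeta_k$, $0<|h^{(1)}|<1$ and $h^{(2)}\ne0$. Here $D=\infty$.

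We now define the approximating affine flow $y\mapsto\Phi_ty+\Psi_t$. If $\beta>2$, then $A_*=Ex_0x_0^T$ is positive definite by (C2)(ii). With $W$ a standard Brownian motion, we put

$$\Phi_t=e^{-tA_*},\qquad \Psi_t=\sigma\int_0^te^{-(t-s)A_*}A_*^{1/2}\,dW_s$$

If $\beta<2$, take a Poisson process of points $(s,z)$ with intensity $ds\,\nu(dz)$. Each point carries an independent copy $e=(e_0,e_1,\ldots)$ of the noise sequence. It acts by applying successively the maps

$$y\mapsto(I-c_jc_j^T)y+c_je_j,\qquad c_j=C_jz,\quad j=0,1,2,\ldots \tag{2.3}$$

whose composition we write as $G(z)y+H(z,e)$. Compose in time order the actions of the points with $0<s\le t$ and $|z|>\delta$. As $\delta\to0$ the result converges in probability (see Section 4), and the limit defines $(\Phi_t,\Psi_t)$. This is the flow of the integral equation

$$Y_t=Y_0+\int_0^tdL_s\,Y_{s-}+J_t$$

where the Lévy process $(L,J)$ is the sum of the jumps $(G(z)-I,H(z,e))$.

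The singular values of $I-cc^T$ lie in $\{1,|1-|c|^2|\}$. Hence, for every unit vector $v$,

$$\big|\log|\Phi_tv|\big|\le\sum_{(s,z):\,s\le t}\ \sum_j\big|\log|1-|C_jz|^2|\big| \tag{2.4}$$

The right side has mean $\ll t\sum_j\|C_j\|^\beta$. In particular, $\Phi_t$ is a.s. invertible.

In both cases, with $t$ ranging over the positive integers, define

$$\lambda_+=\lim_{t\to\infty}\frac1tE\log\|\Phi_t\|,\qquad \lambda_-=\lim_{t\to\infty}\frac1t\inf_{|v|=1}E\log|\Phi_tv|$$

$$\kappa_-=\sup\Big\{0<q<\frac\beta{2D}:\ E\|\Phi_t\|^q<1\text{ for some }t\Big\}$$

$$\kappa_+=\frac\beta{2D}\wedge\inf\Big\{q>0:\ \inf_{|v|=1}E|\Phi_tv|^q>1\text{ for some }t\Big\} \tag{2.5}$$

Here $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The limits exist by subadditivity and superadditivity. The analogous multiplicative inequalities and Jensen's inequality give $\kappa_-\le\kappa_+$. For $\beta>2$ we simply have $\lambda_+<0$ and $\kappa_\pm=\beta/(2D)$.

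## 3. CONVERGENCE AND DIVERGENCE OF $\{h_k,\ k=1,2,3,\ldots\}$

**Theorem 1.** Assume Conditions (C1)–(C4), and read $0/0$ as $0$.

(a) If $\lambda_+<0$, then $(h_n-h_*)/\sqrt{a_n}$ converges in distribution. The limit is the limit law of $\Psi_t$ as $t\to\infty$, and it has unbounded support.

(b) If $\chi(\beta+\kappa_-)>2$, then $h_n\to h_*$ a.s., and

$$\limsup_{n\to\infty}\frac{\log|h_n-h_*|}{\log n}\le-\frac\chi2+\frac{\theta^+}{\kappa_-}<0\qquad\text{a.s.}$$

(c) If $\chi(\beta+\kappa_+)<2$, then $\limsup_n|h_n|=\infty$ a.s. If $\chi(\beta+\kappa_+)>2$, the upper limit displayed in (b) is a.s. at least $-\chi/2+\theta^+/\kappa_+$.

(d) Suppose that $\lambda_->0$ and that $\zeta_0$ has a density $f$ satisfying, for some $K$,

$$f(z)\le Kf(tz)\qquad\text{for all}\quad |z|\ge K,\quad \tfrac12\le t\le1 \tag{3.1}$$

Then almost surely all limit points of $\tau_n^{-1}\log|h_n|$ lie in $[\lambda_-,\lambda_+]$. Here $\tau_n\asymp n^\theta$.

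**Remark 2.** For $\beta>2$, the limit in (a) is $N(0,\sigma^2I/2)$ and the critical gain exponent is

$$\chi_c=\frac{4D}{(2D+1)\beta}$$

which equals $2/\beta$ only for $D=\infty$. If $\chi_c<\chi<2/\beta$, the normalized error is asymptotically normal, yet it exceeds a positive power of $n$ infinitely often. It therefore cannot stay within a bounded distance of a Gaussian sequence with bounded second moments.

**Remark 3.** For $\beta<2$, Theorem 2 gives conditions under which $\lambda_-=\lambda_+$ and $\kappa_-=\kappa_+$. Condition (3.1) holds for every radially nonincreasing density, including the Student and isotropic stable densities.

**Remark 4.** Convergence in probability to $h_*$ fails for $\chi>\max(1,2/\beta)$. In that case $\sum a_k|x_k|^2<\infty$ a.s., so the products $\prod_{i>k}(I-a_iA_i)$ are invertible for large $k$. Resampling a single $\varepsilon_k$ then has a permanent effect with positive probability.

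### 3.1. Proof of Theorem 1

Put $U_n=(h_n-h_*)/\sqrt{a_n}$, $\ \xi_k=\sqrt{a_k}\,x_k$ and $Z_i=\sqrt{a_i}\,|\zeta_i|$. For $n\le l$ we have $U_l=M_{l,n}U_n+N_{l,n}$, where

$$M_{l,n}=\sqrt{\frac{a_n}{a_l}}\prod_{k=n}^{l-1}(I-\xi_k\xi_k^T),\qquad N_{l,n}=\sum_{k=n}^{l-1}\sqrt{\frac{a_k}{a_l}}\prod_{i=k+1}^{l-1}(I-\xi_i\xi_i^T)\,\xi_k\varepsilon_k \tag{3.2}$$

A *block* is an interval $[n,n')$ for which $\tau_{n'}-\tau_n$ is bounded by a fixed constant. It has $O(1/p_n)=o(n)$ points, so $a_k/a_n\to1$ uniformly on it. The influence of the past on the regressors is measured by

$$\Delta_n=\sup_{l\ge0}\rho^{-l}\sqrt{a_n}\,\Big|\sum_{i<n}C_{n+l-i}\zeta_i\Big|$$

Since $P(\sum_j\rho^j|\zeta_j|>r)\le\sum_jP(|\zeta_0|>cr\rho^{-j/2})\ll r^{-\beta}$, we have

$$P(\Delta_n>\delta)\ll a_n^\alpha\delta^{-\beta},\qquad P(\Delta_l>\rho^{l-n}\Delta_n+\delta\mid\mathcal F_n)\ll a_l^\alpha\delta^{-\beta} \tag{3.3}$$

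Fix $0<\eta<\chi/8$, with $\eta<-\theta/\beta$ if $\theta<0$. Call $n$ *quiet* if $\Delta_n\le n^{-\eta}$.

Given an integer $T\ge1$, let $n_j=\min\{n:\tau_n\ge jT\}$, and let $(M_j,N_j)$ be the pair in Eq. (3.2) for the block $[n_j,n_{j+1})$. Since $n_j$ grows like a power of $j$, there is $0<\iota<1$ with

$$P(n_j\text{ is not quiet})\ll j^{-2\iota} \tag{3.4}$$

If $n_j$ is quiet, then by Eq. (3.3) so is $n_{j+1}$, with conditional probability tending to one. By Proposition 1 of Section 4, the conditional law of $(M_j,N_j)$ tends to that of $(\Phi_T,\Psi_T)$, uniformly over quiet pasts. We also use Lemmas 1–4 of Section 3.2.

*Proof of (a).* Choose $T,L$ and $c>0$ with $E\max(\log\|\Phi_T\|,-L)<-3c$, and put $X_j=\max(\log\|M_j\|,-L)$. By Proposition 1 and Lemma 1, $E[X_j\mid\mathcal F_{n_j}]\le-3c$ whenever $n_j$ is quiet and $j\ge j_0$. Thus

$$X_j\le-3c+d_j+g_j$$

where the $d_j$ are martingale differences with bounded second moments, and $g_j=(X_j+3c)^+1\{n_j\text{ not quiet}\}$. Eq. (3.4) and Cauchy–Schwarz give $Eg_j\ll j^{-\iota}$.

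Fix $J$ and $r$ with $2^r\le2J$, and restrict all indices to $[j_0,J)$. The inequalities of Doob, Markov and Chebyshev give

$$P\Big(\max_{i\le2^r}\Big|\sum_{j\ge J-i}d_j\Big|>c2^{r-1}\Big)\ll2^{-r},\qquad P\Big(\sum_{j\ge J-2^r}g_j>c2^{r-1}\Big)\ll J^{-\iota}$$

$$P\Big(\max_{i\le2^r}\log^+|N_{J-i-1}|>c2^{r-2}\Big)\ll2^{-r}$$

Sum over $r\ge r_0$. Outside an event of probability $\ll2^{-r_0}+J^{-\iota}\log J$, we obtain

$$\|M_{J-1}\cdots M_{J-i}\|\le e^{-ci},\qquad|N_{J-i-1}|\le e^{ci/2}\qquad\text{for all}\quad i\ge2^{r_0}$$

Iterating $U_{n_{j+1}}=M_jU_{n_j}+N_j$ shows that $\{U_{n_J}\}$ is tight. By Lemma 1, so is $\{U_n\}$.

Given $t$, choose $l=l(n)$ with $\tau_n-\tau_l\to t$. Then $U_n=M_{n,l}U_l+N_{n,l}$, and $(M_{n,l},N_{n,l})$ converges in law to $(\Phi_t,\Psi_t)$. Since $\lambda_+<0$, $\Phi_t\to0$ in probability. By tightness, the upper limit in $n$ of the Prokhorov distance between the laws of $U_n$ and $\Psi_t$ tends to zero as $t\to\infty$. Both families of laws are therefore Cauchy, with a common limit. Its support is unbounded by Lemma 2.

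*Proof of (b).* Suppose first that $\theta\ge0$. Then $\kappa_->0$, so the filter is finite, say $C_j=0$ for $j>m$. Also $\beta>1$ by Theorem 2(ii), so $\chi<2$. Since $\theta<\chi\kappa_-/2\le\chi\beta/(4D)$, we can fix

$$\theta/\beta<\gamma<\chi/(4D)$$

Fix $0<q<q'$, where $q'<\kappa_-$ if $\beta<2$ and $q'<(1-\chi)/(2D\gamma)$ if $\beta>2$. Choose $T$ with $E\|\Phi_T\|^q<1$.

We have $\gamma+\chi/2>1/\beta$, and $\zeta_0$ has all moments of order below $\beta$. By Borel–Cantelli, almost surely

$$|\zeta_i|\Big(1+\max_{1\le r\le2m}|\zeta_{i-r}|\Big)\le i^{\gamma+\chi/2} \tag{3.5}$$

for all large $i$. Let $\Omega_n\in\mathcal F_n$ be the event that Eq. (3.5) holds for $i_0\le i<n$. It suffices to work on $\bigcap_n\Omega_n$, with $i_0$ fixed. For indices of order $n$, Eq. (3.5) gives

$$Z_i\ll n^\gamma,\qquad Z_iZ_{i'}\ll n^{\gamma-\chi/2}\le n^{-\chi/4}\quad\text{if}\quad0<|i-i'|\le2m \tag{3.6}$$

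Define the stopping time $s_j=n_j$ if $n_j$ is quiet, and $s_j=n_j+m$ otherwise. By Eq. (3.6) and $\eta<\chi/8$, $s_j$ is quiet on $\Omega_{s_j}$ for large $j$.

Write $n=n_j$ and work on $\Omega_{s_{j+1}}$. Each $i\in[s_j,s_{j+1})$ with $Z_i>1$ starts a *cluster* $[i,i+m]$, which we cut off at $s_{j+1}$ if necessary. The clusters are disjoint by Eq. (3.6). On a cluster, with $z=\sqrt{a_i}\,\zeta_i$, we have $|\xi_{i+r}-C_rz|\le\delta_i$, where $\delta_i\ll Z_i/n+n^{\gamma-\chi/2}/Z_i$. Therefore

$$\delta_iZ_i^{2D-1}\ll n^{2D\gamma-1}+n^{(2D-1)\gamma-\chi/2}\to0$$

By Lemma 4, during the cluster $1+|U|$ grows at most by the factor $CZ_i^{2D}(1+\sum_{r\le m}|\varepsilon_{i+r}|)$.

On each interval between clusters, Lemma 1 bounds the growth factor by $2B(1+S^*)$. Given $\{\zeta_k\}$, this factor has $q'$th moment $\ll B^{3q'/2}$. Over all such intervals together, Young's convolution inequality gives $\sum|\xi_k|^2\ll1+\sum_iZ_i^21\{Z_i\le1\}$.

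Let $\Gamma_j$ be the product of all these factors. Whatever the value of $U_{s_j}$,

$$1+|U_l|\le\Gamma_j(1+|U_{s_j}|)\qquad\text{for}\quad s_j\le l\le s_{j+1} \tag{3.7}$$

In particular, $\|M_{s_{j+1},s_j}\|$ and $|N_{s_{j+1},s_j}|$ are at most $\Gamma_j$. The factors are conditionally independent given $\{\zeta_k\}$, so

$$E[\Gamma_j^{q'}1_{\Omega_{s_{j+1}}}\mid\mathcal F_{s_j}]\ll\prod_{n\le i<n_{j+1}+m}E\psi(Z_i)$$

where $\psi(r)=e^{Cr^2}$ for $r\le1$ and $\psi(r)=C(r\wedge Cn^\gamma)^{2Dq'}$ for $r>1$. Moreover,

$$E\psi(Z_i)-1\ll p_n+a_n^\alpha\int_1^{Cn^\gamma}r^{2Dq'-\beta-1}dr\ll p_n$$

For $\beta<2$, the last step holds because $2Dq'<\beta$. For $\beta>2$, we have $a_n^\alpha n^{-\beta\gamma}\ll n^{-1}$, so the second term is $\ll(a_n^\alpha+n^{2D\gamma q'-1})\log n\ll n^{-\chi}$. Thus the conditional $q'$th moment above is bounded.

Now $s_{j+1}=n_{j+1}$ with conditional probability tending to one. Proposition 1 and uniform integrability give a constant $\vartheta<1$ such that, for large $j$,

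$$E[|U_{s_{j+1}}|^q1_{\Omega_{s_{j+1}}}\mid\mathcal F_{s_j}]\le\vartheta|U_{s_j}|^q1_{\Omega_{s_j}}+C$$

Conditionally on a fixed $\mathcal F_{s_{j_0}}$, these $q$th moments are bounded in $j$. By Eq. (3.7), the same holds for the maxima over blocks. Markov's inequality and Borel–Cantelli yield

$$\limsup_n\frac{\log|U_n|}{\log\tau_n}\le\frac1q\qquad\text{a.s.} \tag{3.8}$$

If $\beta<2$, then $\tau_n\asymp n^\theta$, and we let $q\uparrow\kappa_-$. If $\beta>2$, then $\tau_n\asymp n^{1-\chi}$, and we let $q\uparrow(1-\chi)/(2D\gamma)$ and then $\gamma\downarrow\theta/\beta$. In both cases $\limsup\log|U_n|/\log n\le\theta/\kappa_-$.

If $\theta<0$, then $\beta>2$. By Eq. (3.3) and Borel–Cantelli, all large times $i$ are quiet and satisfy $Z_i\le1$. Use these two properties in place of Eq. (3.5), and take $s_j=n_j$. There are no clusters, and the same argument gives Eq. (3.8) for every $q$, whether or not the filter is finite.

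*Proof of (c).* We use the following principle.

$(*)$ Let $E_j\in\mathcal F_{n_{j+\lceil C\log j\rceil}}$. Suppose that $P(E_j\mid\mathcal F_{n_j})\ge c/j$ whenever $j$ is large and $n_j$ is quiet. Then infinitely many $E_j$ occur a.s.

Indeed, the sequence $j_{i+1}=j_i+\lceil C\log j_i\rceil$ has $\sum1/j_i=\infty$. The nonquiet terms have an a.s. finite sum by Eq. (3.4), so the conditional Borel–Cantelli lemma applies.

By $(*)$ and Lemma 2, $|U_n|>1$ infinitely often. This settles $\theta\le0$, so let $\theta>0$. The two terms in Eq. (2.5) correspond to two ways of producing a large error.

*Many moderate impulses.* Suppose that $\inf_vE|\Phi_Tv|^q>1$, which forces $\beta<2$. By monotone convergence and compactness, there are $L,\vartheta>1$ with $\inf_vE(|\Phi_Tv|\wedge L)^q>\vartheta$. Put

$$X_j=\Big(\frac{|U_{n_{j+1}}|}{|U_{n_j}|}\wedge L\Big)1\{n_{j+1}\text{ quiet}\}$$

By Proposition 1, there is $R_0\ge1$ such that $E[X_j^q\mid\mathcal F_{n_j}]\ge\vartheta$ whenever $j$ is large, $n_j$ is quiet and $|U_{n_j}|\ge R_0$.

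Start at a quiet $n_j$ with $|U_{n_j}|\ge V_0=3^{1/q}R_0$. Let $V_{i+1}=V_iX_{j+i}$ until $V_i$ leaves $[R_0,R]$. Up to that time, $V_i\le|U_{n_{j+i}}|$ and $\vartheta^{-i}V_i^q$ is a submartingale. Optional stopping, with $J=\lceil q\log R/\log\vartheta\rceil$, gives

$$3R_0^q\le R_0^q+\vartheta^{-J}R^q+(LR)^qP(V\text{ exceeds }R\text{ by step }J\mid\mathcal F_{n_j})$$

The last probability is therefore at least $(LR)^{-q}$. By Lemma 2, the required starting position is reached from any quiet time, in one block, with probability at least $c$. Taking $R=j^{1/q}$ in $(*)$, we get

$$\limsup_n\frac{\log|U_n|}{\log n}\ge\frac\theta q\qquad\text{a.s.}$$

This proves (c) when $\kappa_+$ equals the infimum in Eq. (2.5).

*One large impulse.* Otherwise $\kappa_+=\beta/(2D)$ and that infimum is positive. By Jensen's inequality $\lambda_-\le0$, so $\beta\ge1$ by Theorem 2(ii), and $\chi<2$. We claim that

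$$\limsup_nn^{-2D_m\gamma}|U_n|>0\qquad\text{a.s.} \tag{3.9}$$

whenever $D_m\ge1$, $\ 0<\gamma\le\theta/\beta$, $\ (2D_m-1)\gamma<\chi/2$ and $2D_m\gamma<1$.

This suffices. If $\chi(\beta+\kappa_+)>2$, take $D_m=D$ and $\gamma=\theta/\beta$. If $\chi(\beta+\kappa_+)<2$, take $m$ with $2D_m\theta/\beta>\chi/2$, and $\gamma$ slightly larger than $\chi/(4D_m)$.

Let $G^*$ be the leading part of $G_m$. By (C2)(iii), $G^*(z_0)\ne0$ for some $z_0\in\operatorname{supp}\nu$. Let $n=n_j$ be quiet and let $i\in[n_{j+1},n_{j+2})$. Use primes for the quantities obtained by resampling $\varepsilon_n,\ldots,\varepsilon_{i-1}$, and put $w=N_{i,n}-N'_{i,n}$. By Lemmas 1 and 2 and Eq. (3.3), for large $K$ the event

$$|G^*(z_0)w|>1,\qquad|w|\le K,\qquad\Delta_i\le K\sqrt{a_i},\qquad|\zeta_{i+1}|,\ldots,|\zeta_{i+m}|\le K$$

has conditional probability at least $c$ given $\mathcal F_n$. Let $F_i$ be the event that $n^{-\gamma}\sqrt{a_i}\,\zeta_i$ lies in a small fixed ball about $z_0$. It is independent of the preceding event, and $P(F_i)\asymp a_n^\alpha n^{-\gamma\beta}$.

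On both events, Lemma 4 applies with $\delta\ll\sqrt{a_n}+n^{\gamma-1}$. If the ball is small enough and $n$ is large, it gives

$$\|n^{-2D_m\gamma}M_{i+m+1,i}-G^*(z_0)\|\le1/(2K)$$

Hence $|U_{i+m+1}-U'_{i+m+1}|\ge n^{2D_m\gamma}/2$. By exchangeability, the event

$$\tilde F_i=F_i\cap\{|U_{i+m+1}|\ge n^{2D_m\gamma}/4\}$$

has conditional probability at least $ca_n^\alpha n^{-\gamma\beta}$.

Put $\mu_j=(n_{j+2}-n_{j+1})a_n^\alpha n^{-\gamma\beta}$. Then $1/j\ll\mu_j\ll n^{-\gamma\beta}$. Since the $F_i$ are independent, Bonferroni's inequality gives

$$P\Big(\bigcup_i\tilde F_i\ \Big|\ \mathcal F_n\Big)\ge c\mu_j-C\mu_j^2\ge c/j$$

Now $(*)$ proves Eq. (3.9).

*Proof of (d).* Fix $0<\delta<\lambda_-/2$. Choose $T$ with $\inf_vE\log|\Phi_Tv|>(\lambda_--\delta)T$ and $E\log\|\Phi_T\|<(\lambda_++\delta)T$. For $R\ge1$, let $V_j=\log(|U_{n_j}|\vee R)$.

We have $|Mu|\le(|Mu+N|\vee R)(1+|N|/R)$. So, if $|U_{n_j}|>R$ and $v=U_{n_j}/|U_{n_j}|$, then

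$$V_{j+1}-V_j\ge\log|M_jv|-\log(1+|N_j|/R) \tag{3.10}$$

Take $R$ large. By Proposition 1 and Lemmas 1 and 3, the right side has conditional mean at least $(\lambda_--2\delta)T$ at large quiet $n_j$. If instead $|U_{n_j}|\le R$, the increment is nonnegative, and Lemma 2 bounds its conditional mean below by some $c>0$ at such $n_j$.

The oscillation of $\log(|U_l|\vee R)$ over the block is $\ll1+\Lambda+\log(1+N^*)$, in the notation of Lemmas 1 and 3. It therefore has bounded second moments, and is a.s. $o(j)$. By Eq. (3.4), Cauchy–Schwarz and Kronecker's lemma, both the number of nonquiet $j\le J$ and their total contribution are a.s. $o(J)$.

The martingale strong law now gives $\liminf V_j/j>0$. Thus $|U_{n_j}|>R$ eventually, and a second application gives $\liminf V_j/j\ge(\lambda_--2\delta)T$.

Eventually we also have $V_{j+1}-V_j\le\log(\|M_j\|+|N_j|/R)$. For large $R$, the same argument gives $\limsup V_j/j\le(\lambda_++2\delta)T$. Since $\tau_{n_j}\sim jT$ and $\log a_n=o(\tau_n)$, the proof is complete. □

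### 3.2. Technical Bounds Required for Theorem 1

For a block $[n,n')$ with $n$ large, put

$$B=\prod_{k=n}^{n'-1}(1+|\xi_k|^2),\qquad N^*=\max_{n\le l\le n'}|N_{l,n}|,\qquad S^*=\max_{n\le l\le n'}|S_l|$$

where $S_l=\sum_{n\le k<l}\sqrt{a_k/a_n}\,\xi_k\varepsilon_k$.

**Lemma 1.** For $n\le l\le n'$ we have $\|M_{l,n}\|\le2B$. Also $N^*\le2BS^*$, and $E[(S^*)^r\mid\{\zeta_k\}]\ll B^{r/2}$ whenever $E|\varepsilon_1|^{r\vee2}<\infty$. All moments of $\log B$ and $\log(1+N^*)$ are bounded, both unconditionally and given a quiet past.

*Proof.* The bound on $M_{l,n}$ is immediate. The vectors $y_l=\sqrt{a_l/a_n}\,N_{l,n}-S_l$ satisfy $y_{l+1}=y_l-\xi_l\xi_l^T(y_l+S_l)$. Hence

$$|y_{l+1}|+S^*\le(1+|\xi_l|^2)(|y_l|+S^*)$$

which bounds $N^*$. Burkholder's inequality and $\sum|\xi_k|^2\le B$ bound $S^*$.

Next, $|\xi_k|\ll\rho^{k-n}\Delta_n+\sum_{n\le i\le k}\rho^{k-i}Z_i$. Separate the terms with $\Delta_n$ or $Z_i$ at most $1$ from the others. Young's inequality for the former and subadditivity of $\log(1+r)$ for the latter give

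$$\log B\ll\omega(\Delta_n)+\sum_{n\le i<n'}\omega(Z_i)$$

where $\omega(r)=r^2$ for $r\le1$ and $\omega(r)=(1+\log r)^2$ for $r>1$. The $\omega(Z_i)$ are independent, with $E\omega(Z_i)^r\ll p_i$ for each $r\ge1$. Their sum therefore has bounded moments, and Eq. (3.3) handles $\omega(\Delta_n)$. The assertion about $N^*$ follows. □

**Lemma 2.** Let $N'$ be obtained from $N=N_{n',n}$ by resampling the noise. For $R,T>0$ and a nonzero matrix $Q$, there is $c>0$ such that

$$P(|Q(N-N')|>R\mid\mathcal F_n)\ge c,\qquad P(|U_{n'}|>R\mid\mathcal F_n)\ge c$$

whenever $n$ is large and quiet and $T/2\le\tau_{n'}-\tau_n\le3T$.

*Proof.* By exchangeability, the second probability is at least $\frac12P(|N-N'|>2R\mid\mathcal F_n)$. For the first, apply Proposition 1 along subsequences to the noise $\varepsilon_k-\varepsilon_k'$. It remains to show that, for symmetric noise, $w^T\Psi_t$ is unbounded for all $w\ne0$ and $t>0$. This is clear for $\beta>2$.

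For $\beta<2$, condition on there being exactly one point $(s,z)$ with $s\le t$ and $|z|>1$. Let $\Phi'$ be the linear part of the flow from $s$ to $t$. It is invertible and independent of $z$. By (C2)(ii), for some $j$ we have $w^T\Phi'C_ju\ne0$ on a set of directions $u$ of positive $S$-measure. With $z=ru$ and $c_i=C_iu$, the coefficient of this point's $e_j$ in $w^T\Psi_t$ is

$$r\,w^T\Phi'\prod_{i>j}(I-r^2c_ic_i^T)\,c_j$$

This is an odd, nonconstant entire function of $r$, of order zero by (C2)(i). By the Phragmén–Lindelöf theorem [3], it is unbounded on $(1,\infty)$. Given the points, $w^T\Psi_t$ is a sum of independent symmetric terms. Its modulus exceeds $R$ with at least half the probability that the modulus of any one term does. □

**Lemma 3.** Under Condition (3.1), $\Lambda=\sum_{n\le k<n'}|\log|1-|\xi_k|^2||$ has a bounded second moment, both unconditionally and given a quiet past.

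*Proof.* We first show that, in either sense,

$$P(|1-|\xi_k|^2|<\delta)\ll p_k\sqrt\delta\qquad\text{for}\quad0<\delta\le\tfrac12 \tag{3.11}$$

A quiet past contributes at most $1/4$ to $|\xi_k|$. So, on this event, some unconditioned term $w_j=\sqrt{a_k}\,C_j\zeta_{k-j}$ has $|w_j|\ge t_j=(j+1)^{-2}/4$. This forces $|\zeta_{k-j}|\ge K$. For sets $F\subset\{|z|\ge K\}$, Eq. (3.1) gives

$$P(\zeta_0\in F)\ll\int_1^2P(s\zeta_0\in F)\,ds$$

Condition on the other innovations, whose contribution to $\xi_k$ is $w'$. The quadratic $s\mapsto|sw_j+w'|^2-1$ has modulus below $\delta$ on a set of length $\ll\sqrt\delta/|w_j|$. Hence the probability in Eq. (3.11) is

$$\ll\sqrt\delta\sum_jt_j^{-1}P(|w_j|\ge t_j/2)\ll\sqrt\delta\,a_k^\alpha$$

Call $k$ exceptional if $|1-|\xi_k|^2|<1/2$. The other terms of $\Lambda$ sum to $O(\log B)$, and there are $O(\log B)$ exceptional terms. Let $\Sigma$ be the sum of their cubes, so that $E\Sigma\ll1$ by Eq. (3.11). By Hölder's inequality, the square of their sum is $\ll(\log B)^{4/3}\Sigma^{2/3}$. Its mean is $\ll(E\log^4B)^{1/3}(E\Sigma)^{2/3}\ll1$. □

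The last lemma shows that an impulse amplifies by the degree of $G_m$, which may be much smaller than the number of factors would suggest.

**Lemma 4.** Fix $m$ with $D_m\ge1$. Let $|z|\ge1$ and $|w_j-C_jz|\le\delta$ for $0\le j\le m$, where $\delta'=\delta|z|^{2D_m-1}\le1$. Every product of consecutive factors $I-w_jw_j^T$ is $O(|z|^{2D_m})$, and so is such a product applied to the preceding $w_j$. Moreover,

$$\Big\|\prod_{j=0}^m(I-w_jw_j^T)-G_m(z)\Big\|\ll\delta'|z|^{2D_m}$$

*Proof.* Put $c_j=C_jz$ and $\Pi=\prod_{s<j<t}(I-c_jc_j^T)$, where $-1\le s<t\le m+1$. Along any ray $z=ru$, each factor has an inverse of norm at most $1$ for large $r$. Thus $\|\Pi\|\le\|G_m\|$ eventually on every ray, and the polynomial $\Pi$ has degree at most $2D_m$.

When defined, $\Pi c_sc_s^T$, $\ c_tc_t^T\Pi$ and $c_tc_t^T\Pi c_sc_s^T$ are signed sums of such products. Arguing again along rays, $\Pi c_s$ and $c_t^T\Pi$ have degree at most $2D_m-1$, and $c_t^T\Pi c_s$ has degree at most $2D_m-2$.

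With $c_j'=w_j-c_j$, expand the products using

$$I-w_jw_j^T=(I-c_jc_j^T)-c_jc_j'^T-c_j'c_j^T-c_j'c_j'^T$$

Each use of one of the last three terms splits an unperturbed product in two. By the degree bounds, this multiplies the estimate by at most $C\delta|z|^{2D_m-1}$ or $C\delta^2|z|^{2D_m}$, and both are $O(\delta')$. A final factor $w_j=c_j+c_j'$ is covered by the same degree bounds. □

## 4. AN INVARIANCE PRINCIPLE FOR BLOCKS

**Proposition 1.** Assume (C1)–(C4). Let $n\to\infty$ and $\tau_{n'}-\tau_n\to t\in(0,\infty)$. Along any sequence of pasts with $\Delta_n\to0$, the conditional law of $(M_{n',n},N_{n',n})$ converges to the law of $(\Phi_t,\Psi_t)$.

*Proof.* Suppose $\beta>2$. Replacing the given past by an independent stationary one changes $(\xi_k)$ by $o_P(1)$ in $\ell^2$. The ergodic theorem then gives

$$\max_{n\le l\le n'}\Big\|\sum_{n\le k<l}\xi_k\xi_k^T-(\tau_l-\tau_n)A_*\Big\|\to0$$

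in probability. In particular, $\max|\xi_k|\to0$ and $\sum|\xi_k|^2$ is tight. Splitting the block into short pieces shows that $M_{l,k}-e^{-(\tau_l-\tau_k)A_*}\to0$ uniformly, in probability. Lindeberg's theorem, applied to $N_{n',n}$ given $\{\zeta_k\}$, completes this case.

Suppose $\beta<2$. Consider any composition of maps $y\mapsto(I-w_kw_k^T)y+w_k\varepsilon_k$ with given $w_k$, and put $B=\prod(1+|w_k|^2)$. Delete a set of steps for which the $|w_k|^2$ sum to $s$. By telescoping, each partial product changes by at most $Bs$. Since $\sum|w_k|^2\le B$, the constant term changes in $L^2$ by at most

$$\sigma(B\sqrt s+B^{3/2}s) \tag{4.1}$$

The Poisson points in $(0,t]$ satisfy $\sum|z|^2<\infty$ a.s., so these estimates justify the definition of $(\Phi_t,\Psi_t)$. They also show that it is approximated in probability by keeping only the first $m$ steps in Eq. (2.3) of the points with $|z|>\delta$, as $m\to\infty$ and $\delta\to0$.

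Fix $m$ and $\delta$. By (C1), the points $(\tau_i-\tau_n,\sqrt{a_i}\,\zeta_i)$ with $n\le i<n'$ and $Z_i>\delta$ converge in law to the Poisson points with $|z|>\delta$. The distances between these indices, and from them to $n'$, tend to infinity in probability. Given these points, the other innovations contribute $o_P(1)$ to $\xi_k$ at any specified time $k$. Hence, for these $i$,

$$\xi_{i+j}=C_j\sqrt{a_i}\,\zeta_i+o_P(1)\qquad\text{for}\quad0\le j<m$$

So the composition of the steps in the windows $[i,i+m)$ converges in law to the truncated flow.

For the remaining steps, Young's inequality gives

$$\sum|\xi_k|^2\ll\Delta_n^2+\sum_iZ_i^21\{Z_i\le\delta\}+\rho^{2m}\sum_iZ_i^2$$

The middle sum has mean $O(\delta^{2-\beta})$, and the last sum is tight. The product $B$ is tight by the bound in the proof of Lemma 1, and the square-root factors in Eq. (3.2) tend to $1$ uniformly. Apply the deletion estimates, and let first $n\to\infty$ and then $m\to\infty$, $\delta\to0$. □

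## 5. BOUNDS FOR $\lambda_\pm$ AND $\kappa_\pm$

**Theorem 2.** Assume (C1) and (C2), with $\beta<2$.

(i) Suppose that no nontrivial subspace is invariant under all $G(z)$, $z\in\operatorname{supp}\nu$, or that all these matrices are multiples of $I$. Then $\lambda_-=\lambda_+$. If this number is nonzero, then also $\kappa_-=\kappa_+$.

(ii) For every filter and dimension, $\kappa_+\le(\beta-1)^+$. If $\beta<1$, then $\lambda_->0$.

(iii) For a fixed finite filter and a fixed $S$, $\kappa_-\to1/D$ as $\beta\uparrow2$.

**Remark 5.** By (ii) and Theorem 1(c), the algorithm with gain $1/k$ is almost surely unbounded whenever $\beta<3/2$. By (iii) and Theorem 1(b), for each finite filter and each $S$ it converges almost surely when $\beta$ is close enough to $2$.

*Proof.* For unit vectors $v$ and $0<q<\beta/(2D)$, put

$$\ell_0(v)=\int\log|G(z)v|\,\nu(dz),\qquad\ell_q(v)=\int(|G(z)v|^q-1)\,\nu(dz)$$

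For these $q$, the exponential formula for Poisson processes gives

$$E\sup_{s\le t}\|\Phi_s\|^q\le\exp\Big(t\int\big((1\vee\|G\|)^q-1\big)d\nu\Big)<\infty$$

The compensation formula, Eq. (2.4) and Gronwall's lemma then give

$$E\log|\Phi_tv|\ge t\inf\ell_0,\qquad e^{t\inf\ell_q}\le E|\Phi_tv|^q\le e^{t\sup\ell_q} \tag{5.1}$$

(i) In the scalar case, $|\Phi_tv|=\|\Phi_t\|$ and so $\lambda_-=\lambda_+$.

In the irreducible case, the support of $\Phi_1$ contains all finite products of the $G(z)$, $z\in\operatorname{supp}\nu$, so it has no nontrivial invariant subspace. For i.i.d. invertible matrices with this property and with $\log\|\Phi_1^{\pm1}\|$ integrable, Furstenberg and Kifer [5] proved that $t^{-1}\log|\Phi_tv|\to\lambda_+$ a.s. for every $v\ne0$. By Eq. (2.4), the convergence also holds in $L^1$.

Let $v_t$ minimize $E\log|\Phi_tv|$. Average the laws of the directions of $\Phi_sv_t$ over $s=0,\ldots,t-1$. A limit point $\mu$ of these averages is stationary, with $\int E\log|\Phi_1v|\,\mu(dv)=\lambda_-$. Hence $t^{-1}\int E\log|\Phi_tv|\,\mu(dv)=\lambda_-$ for all $t$, and $\lambda_-=\lambda_+$.

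If this number is positive, or if $D=\infty$, then $\kappa_\pm=0$. Suppose it is negative and $D<\infty$. The function $k(q)=\lim t^{-1}\log E\|\Phi_t\|^q$ is finite and convex on $[0,\beta/(2D))$. It is negative for small $q>0$ and nonnegative for $q>\kappa_-$. By convexity, it is positive for $\kappa_-<q<\beta/(2D)$.

In the irreducible case, the support of $\Phi_1v$ spans $\mathbb R^d$. Compactness then gives $E|Q\Phi_1v|^q\ge c\|Q\|^q$ for all matrices $Q$ and unit vectors $v$. So in both cases $\inf_vE|\Phi_{t+1}v|^q\ge cE\|\Phi_t\|^q$, which tends to infinity for these $q$. Thus $\kappa_+\le\kappa_-$.

(ii) Fix unit vectors $u,v$, and let $F(s)=v^TG(\sqrt s\,u)v$. This is a real entire function of order zero, with

$$F(0)=1,\qquad F'(0)=-\sum_j(v^TC_ju)^2$$

By Hadamard's theorem [3], $F(s)=\prod_i(1-w_is)$ with $\sum|w_i|^\alpha<\infty$. Therefore

$$|G(ru)v|\ge|F(r^2)|\ge\prod_i\big|1-|w_i|r^2\big|$$

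Integration by parts gives

$$\int_0^\infty\log|1-r^2|\,\beta r^{-1-\beta}dr=\mathrm{p.v.}\!\int_0^\infty\frac{s^{-\alpha}}{s-1}\,ds=\pi\cot\pi\alpha \tag{5.2}$$

For $\beta\le1$ this is nonnegative. Since $\sum|w_i|^\alpha\ge|F'(0)|^\alpha$, we get

$$\ell_0(v)\ge\pi\cot(\pi\alpha)\int\Big(\sum_j(v^TC_ju)^2\Big)^\alpha S(du)$$

The integral is bounded away from zero by (C2)(ii). For $\beta<1$, Eq. (5.1) gives $\lambda_->0$, and hence $\kappa_+=0$. For $\beta=1$ we obtain $\ell_0\ge0$.

Now let $1\le\beta<2$ and $b=\beta-1$. We may assume $b<\beta/(2D)$, since otherwise there is nothing to prove. Then $F$ is a polynomial of degree at most $D$, and $(2D-1)b<1$.

We claim that $\ell_b\ge0$. This has been shown for $b=0$, so let $b>0$. Put $g(t)=tF(t^{-2})$, so that $g(t)=t+O(1/|t|)$ at infinity. The substitution $r=1/t$ gives

$$\int_0^\infty(|F(r^2)|^b-1)\,r^{-1-\beta}dr=\int_0^\infty(|g(t)|^b-t^b)\,dt \tag{5.3}$$

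We use a function of the kind employed by Pichorides [14]:

$$\varphi(w)=|w|^b\,\frac{\cos\big(b(\pi/2-|\arg w|)\big)}{\cos(b\pi/2)},\qquad|\arg w|\le\pi$$

It is harmonic off the real axis and equals $|w|^b$ on it. It increases away from the axis on both sides, so it is subharmonic in $\mathbb C$.

Thus $\psi=\varphi\circ g-\varphi$ is subharmonic in the upper half-plane. It is $O(|t|^{b-2})$ at infinity and $O(|t|^{-(2D-1)b})$ at zero, and both bounds are integrable. Apply Poisson's inequality in $\{\operatorname{Im}t>\delta\}$ and let $\delta\to0$, to obtain

$$y\,\psi(iy)\le\frac1\pi\int_{\mathbb R}\frac{y^2}{t^2+y^2}\,\psi(t)\,dt$$

As $y\to\infty$, the left side tends to zero because $b<1$. Hence $\int_{\mathbb R}\psi\ge0$. Since $\psi$ is even on $\mathbb R$, the integral in Eq. (5.3) is nonnegative, which proves the claim.

For $y\ne1$, the expression $(y^q-1)/q$ is strictly increasing in $q$, with value $\log y$ at $q=0$. By (C2)(ii), $|G(z)v|\ne1$ on a set of positive $\nu$-measure. So, for $b<q<\beta/(2D)$, the continuous function $\ell_q$ is strictly positive. By Eq. (5.1), $\kappa_+\le b$.

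(iii) Fix $0<q<1/D$. For $r\le1$,

$$|G(ru)v|^q-1=-qr^2\sum_j(v^TC_ju)^2+O(r^4)$$

The contribution of $r>1$ to $\ell_q$ stays bounded as $\beta\uparrow2$. Hence $\sup\ell_q\le C-c/(2-\beta)$, which is negative for $\beta$ near $2$. Applying Eq. (5.1) to a basis gives $E\|\Phi_t\|^q\to0$. Thus $q\le\kappa_-\le\beta/(2D)$. □

## 6. FURTHER EXAMPLES

We compute the constants in three cases, with $\beta<2$ and $S$ of total mass one. Conditions (C1), (C3) and (C4) remain in force.

**Example 2.** For the transversal filter, Eqs. (2.2) and (5.2) give

$$\lambda_-=\lambda_+=\pi\cot(\pi\beta/2)$$

which is negative exactly when $\beta>1$. In that case Eq. (5.3) holds with $g(t)=t-1/t$, which is Boole's transformation. The set $\{t>0:|t-1/t|<w\}$ has length $w$, so

$$\int_{1/R}^R|t-1/t|^b\,dt=\int_0^{R-1/R}w^b\,dw$$

It follows that $\int_0^R(|g(t)|^b-t^b)\,dt=O(R^{b-1})$, and so $\ell_{\beta-1}=0$. The function $q\mapsto\int(|1-z^2|^q-1)\,\nu(dz)$ is strictly convex and vanishes at $0$ and $\beta-1$. By Eq. (5.1),

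$$\kappa_-=\kappa_+=\beta-1$$

This shows that Theorem 2(ii) is sharp, and with Remark 2 it gives the table in Section 1. For the gain $1/k$ and $3/2<\beta<2$, the vector $\sqrt n\,(h_n-h_*)$ converges in law, while

$$\limsup_{n\to\infty}\frac{\log|h_n-h_*|}{\log n}=-\frac{2\beta-3}{2\beta-2}\qquad\text{a.s.}$$

For every $1<\beta<2$, the almost sure exponent tends to $-1/\beta$ as $\chi\uparrow2/\beta$.

**Example 3.** For the autoregressive regressor of Example 1, $G(z)$ is diagonal. By Eq. (5.2), the logarithm of the modulus of each diagonal entry of $\Phi_t$ is a Lévy process whose mean is a positive multiple of $t\cot(\pi\beta/2)$. So $\lambda_+<0$ for $1<\beta<2$, and $h_n\to h_*$ in probability. However, $D=\infty$ and $\kappa_+=0$. The iterates are therefore almost surely unbounded for every $\chi<2/\beta$, however small $|h^{(1)}|>0$ may be.

**Example 4.** Let the regressors be independent, with $S$ uniform on the sphere. If $\phi\in[0,\pi/2]$ is the angle between the lines through $u$ and $v$, then $|G(ru)v|=|1-r^2\cos\phi\,e^{i\phi}|$. The identity $\int_0^\infty\log(1+ws)\,\alpha s^{-1-\alpha}ds=\pi w^\alpha/\sin\pi\alpha$ holds for $|\arg w|<\pi$. Together with Theorem 2(i), it gives

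$$\lambda_\pm=\frac\pi{\sin\pi\alpha}\,E\big[\cos^\alpha\!\phi\ \cos\big(\alpha(\pi-\phi)\big)\big]$$

where $u$ is uniformly distributed. The second factor inside the expectation is positive near $\phi=\pi/2$. As $d\to\infty$, $E\cos^\alpha\phi\asymp d^{-\alpha/2}$, while $\phi$ leaves any fixed neighborhood of $\pi/2$ with exponentially small probability.

Hence, for each $\beta<2$, we have $\lambda_\pm>0$ in all sufficiently high dimensions, and the iterates are almost surely unbounded. In contrast, the thresholds of Example 2 do not depend on $d$.

## REFERENCES

1. Behme, A., and Lindner, A. (2012). Multivariate generalized Ornstein–Uhlenbeck processes. *Stoch. Proc. Appl.* **122**, 1487–1518.
2. Berger, E. (1997). An almost sure invariance principle for stochastic approximation procedures in linear filtering theory. *Ann. Appl. Prob.* **7**, 444–459.
3. Boas, R. P. (1954). *Entire Functions.* Academic Press, New York.
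4. Davis, R., and Resnick, S. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. *Ann. Prob.* **13**, 179–195.
5. Furstenberg, H., and Kifer, Y. (1983). Random matrix products and measures on projective spaces. *Israel J. Math.* **46**, 12–32.
6. Gürbüzbalaban, M., Şimşekli, U., and Zhu, L. (2021). The heavy-tail phenomenon in SGD. *Proc. 38th International Conference on Machine Learning.*
7. Hodgkinson, L., and Mahoney, M. W. (2021). Multiplicative noise and heavy tails in stochastic optimization. *Proc. 38th International Conference on Machine Learning.*
8. Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131**, 207–248.
9. Kouritzin, M. A. (1996). On the interrelation of almost sure invariance principles for certain stochastic adaptive algorithms and for partial sums of random variables. *J. Theoret. Prob.* **9**, No. 4.
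10. Kouritzin, M. A. (1996). On the convergence of linear stochastic approximation procedures. *IEEE Trans. Inform. Theory* **42**, 1305–1309.
11. Kouritzin, M. A., and Sadeghi, S. (2015). Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM J. Control Optim.* **53**, 1484–1508.
12. Krasulina, T. P. (1969). On stochastic approximation processes with infinite variance. *Theory Prob. Appl.* **14**, 522–526.
13. Li, X., Lei, Q., Wei, Z., and Wu, W. B. (2026). Exact tail laws for nonlinear SGD with infinite-variance gradients. arXiv:2610.23750.
14. Pichorides, S. K. (1972). On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.* **44**, 165–179.
15. Robbins, H., and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22**, 400–407.
16. Shao, M., and Nikias, C. L. (1993). Signal processing with fractional lower order moments: stable processes and their applications. *Proc. IEEE* **81**, 986–1010.
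17. Walk, H., and Zsidó, L. (1989). Convergence of the Robbins–Monro method for linear problems in a Banach space. *J. Math. Anal. Appl.* **139**, 152–177.
18. Wang, H., Gürbüzbalaban, M., Zhu, L., Şimşekli, U., and Erdogdu, M. A. (2021). Convergence rates of stochastic gradient descent under infinite noise variance. arXiv:2102.10346.
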